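# Random sampling: the worst convex sets for Billiard Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billiard Walk outperforms Hit-and-Run on the usual test sets. We ask which convex sets in $\mathbb R^n$ are the least favourable for it. In the limit of long trajectories its serial correlation is at most $2(n-1)/(3n)$, with equality exactly for the ball and its convex sectors. Per oracle call, a properly tuned Billiard Walk gains a factor at least $c\sqrt n$ over Hit-and-Run on every convex set. Among polytopes with at most $M\ge 2n$ facets, the least gain is of order $\max\{\sqrt n,\ n/\sqrt{\log(2M/n)}\}$.

## 1. Introduction

Uniform samples from a convex set $Q\subset\mathbb R^n$ are needed in integration, volume computation and randomized optimization. In high dimension they are usually produced by a Markov chain. The standard choice is Hit-and-Run (HR) [2], which moves to a uniform point of a random chord through the current point. Its mixing time is polynomial [3], and the bounds have recently been improved [4, 5, 6].

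Gryazina and Polyak [1] proposed Billiard Walk (BW), which follows a billiard trajectory of random length. They compared it with HR through the serial correlation of the samples, and measured work by calls to a boundary oracle. Their main test sets were corners, a strip, a cube, a simplex and a toroid, and BW won on each of them.

Related processes in continuous time are now well understood. Eberle and Lörler [7] showed that reflected kinetic processes in a convex set relax in a time of the order of the square root of its Poincaré constant; see also [8]. Liu, Peng, Stepin and Tang [9] derived bounds on the number of membership queries from this. However, upper bounds for two methods do not show that one beats the other on a given set. Estimates up to constant factors also cannot single out an extremal shape.

In this paper we look for the sets on which BW does worst, by both criteria of [1]. For serial correlation we find the exact worst value and all the sets attaining it, without any smoothness assumption (Theorem 2). For oracle calls we compare the two algorithms on each individual set and find the order of the least possible gain (Theorem 3). By both criteria the ball is a worst case.

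The first step, Theorem 1, uses a test function familiar from hypocoercivity [10, 7]. Its order of magnitude agrees with [7], but we need its exact constant. The function of $n$ and $M$ in Theorem 3, and the polytopes realizing it, also occur in the isoperimetric problem for polytopes [11].

Section 2 describes the algorithm and proves the general estimates. Section 3 discusses tuning and the scope of the results. Section 4 treats particular sets, including those that make Theorem 3 sharp. Section 5 gives a consequence for deterministic billiards.

## 2. Algorithm and its worst case

Let $Q\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex. Its inner unit normal $s$ exists almost everywhere on $\partial Q$. The letters $c,C$ denote positive absolute constants.

**One step of BW with parameter $\tau>0$.**

1. Draw a uniform unit vector $d$ and an independent exponential length $\ell$ with mean $\tau$.
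2. Move from $x^i$ in direction $d$, replacing $d$ by $d-2(d,s)s$ at the boundary.
3. Let $x^{i+1}$ be the point reached after length $\ell$.

We put no cap on the number of reflections, and we study the stationary chain. Let $\rho(Q,\tau)$ be the supremum over $f\in L^2(Q)$ of the correlation between $f(x^i)$ and $f(x^{i+1})$. The relaxation time is $T_{BW}(\tau)=1/(1-\rho(Q,\tau))$, and $T_{HR}$ is defined in the same way.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm when $x$ and $d$ are independent and uniform. Let $\lambda$ be the first positive Neumann eigenvalue of $Q$, so that $\operatorname{Var}f\le\|\nabla f\|^2/\lambda$. Put
$$p(y)=\frac1{2\operatorname{Vol}Q}\int_{\partial Q}|(y,s)|\,dz,\qquad \frac1m=\mathbf E\,p(d),\qquad \kappa=\frac{3n}{n+2}.$$
Then $p$ is a norm, and $p(d)\operatorname{Vol}Q$ is the volume of the projection of $Q$ along $d$.

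We recall why the dynamics is well defined. The natural measure on oriented chords equals $|(d,s)|\,dz\,dd$ at either endpoint, and reflection preserves it. By Poincaré recurrence, the lengths of successive chords almost surely have an infinite sum. Thus the billiard flow exists almost everywhere and preserves the law of $(x,d)$. On average it makes $1/m$ reflections per unit length.

Let $L$ be the skew-adjoint generator of this flow. Its domain contains each $L^2$ function that is absolutely continuous on almost all chords, has derivative in $L^2$, and does not jump at reflections. Examples are:

- functions $w\in H^1(Q)$;
- products $\psi(x)a(d)$ with $\psi\in C_c^\infty(Q)$ and $a$ bounded;
- functions $(U(x),d)$, where $U\in H^1$ and $(U,s)=0$ on $\partial Q$.

On all of them $L$ acts as $(d,\nabla_x)$.

Averaging the flow over $\ell$ gives $(I-\tau L)^{-1}$. The substitution $d\to-d$ changes the sign of $L$ and fixes functions of $x$. So the transition operator $P$ of BW is symmetric, and
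$$\langle f,Pf\rangle=\langle f,(I-\tau^2L^2)^{-1}f\rangle.\tag{1}$$
In particular, $\rho(Q,\tau)$ decreases to a limit $\rho(Q)\ge0$ as $\tau\to\infty$.

**Theorem 1.** *For every convex $Q$ and every $\tau>0$,*
$$1+\frac n{\lambda\tau^2}\ \le\ T_{BW}(\tau)\ \le\ \kappa+\frac n{\lambda\tau^2}.$$

*Proof.* Let $f(x)$ have mean zero and norm one, and put $u=(I-\tau^2L^2)^{-1}f$. By (1),
$$\mathcal E(f):=1-\langle f,Pf\rangle=\|f-u\|^2+\tau^2\|Lu\|^2,\tag{2}$$
and $u$ minimizes the right side over the domain of $L$. If $f$ is the first Neumann eigenfunction and $a=\lambda\tau^2/n$, the competitor $f/(1+a)$ gives $\mathcal E(f)\le a/(1+a)$. This proves the lower bound.

For arbitrary $f$, let $\varphi$ be the mean-zero solution of the Neumann problem $\Delta\varphi=f$. On a convex domain $\varphi\in H^2$, and its Hessian $H$ satisfies $\|H\|\le\|f\|$ in the Frobenius norm [12, Sections 3.1–3.2]. Put $g=n(\nabla\varphi,d)$, so that $Lg=n(Hd,d)$. Averages over the sphere satisfy
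$$\mathbf E(Hd,d)=\frac{\operatorname{tr}H}n,\qquad \mathbf E(Hd,d)^2=\frac{(\operatorname{tr}H)^2+2|H|^2}{n(n+2)}.\tag{3}$$
Since $\|\nabla\varphi\|^2\le1/\lambda$, we obtain
$$\|g\|^2\le\frac n\lambda,\qquad\|Lg\|^2\le\kappa,\qquad 1=\langle f,Lg\rangle=\langle f-u,Lg\rangle-\langle Lu,g\rangle.\tag{4}$$
By (2) and the Cauchy–Schwarz inequality, $1\le\mathcal E(f)\,(\kappa+n/(\lambda\tau^2))$. $\Box$

Call $Q$ a *sector* if it is the intersection of a ball with an open convex cone whose apex is the centre of the ball. The cone may be the whole space.

**Theorem 2.** *For every convex $Q$,*
$$\rho(Q)\le\frac{2(n-1)}{3n}.$$
*Equality holds if and only if $Q$ is a sector.*

*Proof.* The right side is $1-1/\kappa$, so the inequality follows from Theorem 1.

*Step 1: sectors give equality.* Let the ball be $|x|<1$. The function $F=|x|^2-(x,d)^2$ is constant on chords. Reflection in the sphere changes the sign of $(x,d)$, and reflection in the cone preserves it. Hence $LF=0$.

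The operator $(I-\tau^2L^2)^{-1}$ dominates the orthogonal projection onto $\ker L$. Therefore $\rho(Q,\tau)\ge\operatorname{Corr}(f,F)^2$ for every $f(x)$.

Take $f=|x|^2$. The radius has density $nr^{n-1}$ and is independent of the angle between $x$ and $d$. With $b=(n+2)^{-2}(n+4)^{-1}$, formula (3) gives
$$\operatorname{Var}f=4nb,\qquad\operatorname{Var}F=6(n-1)b,\qquad\operatorname{Cov}(f,F)=4(n-1)b.$$
The squared correlation is $2(n-1)/(3n)$.

*Step 2: equality produces a polynomial first integral.* Suppose $\rho(Q)=1-1/\kappa$. Choose $\tau_k\to\infty$ and mean-zero unit functions $f_k$ with $\mathcal E(f_k)\le1/\kappa+o(1)$. We add the index $k$ to the notation of the previous proof.

By (2), $\|Lu_k\|\to0$. Then (4) gives $\langle f_k-u_k,Lg_k\rangle\to1$, and so
$$\|f_k-u_k-Lg_k/\kappa\|^2\le\frac1\kappa-\frac2\kappa+\frac1\kappa+o(1).$$
Thus the functions
$$G_k=f_k-\frac{n+2}3(H_kd,d)$$
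satisfy $\|G_k-u_k\|\to0$.

For $f=\Delta\varphi$, define the symmetric tensor of distributions
$$S_{ijl}=\delta_{ij}\partial_lf+\delta_{il}\partial_jf+\delta_{jl}\partial_if-(n+2)\partial_{ijl}\varphi.$$
Let $S^{(k)}$ correspond to $f_k$. Its cubic form in $d$ is $3(d,\nabla_xG_k)$. For $\psi\in C_c^\infty(Q)$ and $|a(d)|\le1$,
$$|\langle G_k,a\,(d,\nabla\psi)\rangle|\le\|G_k-u_k\|\,\|\nabla\psi\|+\|Lu_k\|\,\|\psi\|.$$
The coefficients of a cubic form are recovered by integrating it against finitely many such $a$. Hence $S^{(k)}\to0$ in $H^{-1}(Q)$.

Differentiation gives
$$\sum_j\partial_jS_{ijl}=\delta_{il}\Delta f-n\,\partial_{il}f,\qquad\sum_{i,j}\partial_{ij}S_{ijl}=(1-n)\,\partial_l\Delta f.\tag{5}$$
So every third derivative of $f$ is a linear combination of second derivatives of $S$. It follows that $\nabla^3f_k\to0$ in $H^{-3}(Q)$.

Nečas's inequality [13] states that on a bounded Lipschitz domain, for each integer $j\ge0$,
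$$\|w\|_{H^{-j}}\le C_{Q,j}\big(\|w\|_{H^{-j-1}}+\|\nabla w\|_{H^{-j-1}}\big).$$
Three applications give $\|w\|\le C_Q(\|w\|_{H^{-1}}+\|\nabla^3w\|_{H^{-3}})$. Since $L^2$ embeds compactly in $H^{-1}$, a subsequence of $f_k$ converges in $L^2$ to a mean-zero unit function $f$.

Along this subsequence $\varphi_k\to\varphi$ in $H^2$, and $u_k\to G=f-\frac{n+2}3(Hd,d)$ in $L^2$. In the limit $S=0$. Also $LG=0$, because $L$ is closed. By (5),
$$f=\alpha|x|^2+(b,x)+\gamma,\qquad(\alpha,b)\ne0.$$
The equation $S=0$ now shows that $\varphi$, and hence $G$, is a polynomial.

*Step 3: a condition on the boundary.* The function $G$ is continuous and invariant under the flow. So at almost every boundary point, reflection leaves the form $(Hd,d)$ unchanged. Equivalently, $Hs$ is parallel to $s$.

Call a smooth vector field $V$ *tangent* if $(V,s)=0$ almost everywhere on $\partial Q$. This is equivalent to $(V,\nabla)\mathbf 1_Q=0$ in the sense of distributions. Therefore the commutator of two tangent fields is tangent.

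The field $U=\nabla\varphi$ is tangent by the Neumann condition. So is $HU$, since $H$ is symmetric and $Hs$ is parallel to $s$. Using $S=0$, we compute their commutator:
$$[U,HU]=(\partial_UH)U=\frac{|U|^2\nabla f+2(U,\nabla f)U}{n+2}.$$
Consequently
$$|U|^2\,(\nabla f,s)=0\quad\text{almost everywhere on }\partial Q.\tag{6}$$

The field $\nabla f$ is not tangent. Indeed, its total flux is nonzero if $\alpha\ne0$, and $p(b)>0$ if $\alpha=0$. Thus $U$ vanishes on a set of positive $(n-1)$-dimensional measure. Polynomials with no common factor have a common zero set of dimension at most $n-2$. So the components of $U$ have a nonconstant real common factor $q$.

*Step 4: identification of $Q$.* Suppose $\alpha=0$, and take $b$ along the first axis. By $S=0$, the leading part of $\varphi$ is a multiple of $x_1|x|^2$. The leading parts of $U_1$ and $U_2$ are then multiples of $|x|^2+2x_1^2$ and $x_1x_2$. They are coprime, which contradicts the existence of $q$.

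Thus $\alpha\ne0$, and we shift the origin to make $b=0$. Up to a constant factor, $U$ is $|x|^2x$ plus an affine field. The leading part of $q$ divides $|x|^2$, which is irreducible over $\mathbb R$. Hence, up to a constant factor,
$$U=\big(|x|^2+(a,x)+\beta\big)(x+v).$$
The quadratic part $|x|^2v+(a,x)x$ must vanish. Taking $x\perp a$ gives $v=0$, and then $a=0$. Since $U$ vanishes on a set of positive area, $\beta=-r^2<0$.

By (6), $(x,\nabla)\mathbf 1_Q=0$ off the sphere $|x|=r$. On each side of this sphere, $\mathbf 1_Q$ therefore agrees almost everywhere with a function of $x/|x|$. As $Q$ is bounded, it lies in the ball $B=\{|x|<r\}$.

For $0<t<1$ the open convex sets $tQ$ and $Q\cap tB$ agree almost everywhere, so they coincide. Hence $Q$ is the intersection of $B$ with the convex cone $\bigcup_{t>0}tQ$. $\Box$

We now count oracle calls as in [1]. HR uses two per step, and BW uses one per straight segment. The costs of one relaxation time are
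$$W_{HR}=2T_{HR},\qquad W_{BW}(\tau)=(1+\tau/m)\,T_{BW}(\tau).$$
Define the *gain* $\Gamma(Q)=W_{HR}/\inf_\tau W_{BW}(\tau)$, and put $\tau_*=\sqrt{n/\lambda}$.

**Theorem 3.** *Put $\Lambda=n$ for a general convex set, and $\Lambda=\min\{n,\log(2M/n)\}$ for a polytope with at most $M$ facets. Then*
$$\Gamma(Q)\ \ge\ \frac{W_{HR}}{W_{BW}(\tau_*)}\ \ge\ \frac{c\,n}{\sqrt\Lambda}.$$
*Conversely, the ball has $\Gamma\le C\sqrt n$. For each $M\ge2n$, some polytope with at most $M$ facets has $\Gamma\le Cn/\sqrt\Lambda$.*

*Proof.* The converse statements are proved in Section 4. For the lower bound we use the following known facts. Here $\xi$ is a standard Gaussian vector.

- **(a)** Some 1-Lipschitz function on $Q$ has variance at least $c/\lambda$ [14].
- **(b)** If $\chi\ge0$ is concave on a convex body in $\mathbb R^{n-1}$ and has mean $a$, then $\max\chi\le na$, and $\chi^5$ has mean at most $120a^5$ [15].
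- **(c)** For origin-symmetric convex sets $A,B$, the events $\xi\in A$ and $\xi\in B$ are nonnegatively correlated [16].
- **(d)** For a norm $p$, $\mathbf P(p(\xi)\le t)\le Ct/\mathbf Ep(\xi)$. For a real log-concave variable $Y$, $\mathbf E|Y|\ge c(\mathbf EY^2)^{1/2}$. See [17].
- **(e)** An intersection of $M\ge n$ slabs $|(y,a_i)|\le1$, with $|a_i|=1$, has volume at least $(c/\sqrt{\log(2M/n)})^n$ [18].
- **(f)** A density on $\mathbb R^k$ bounded by $a$, with covariance $\Sigma$, satisfies $1/a\le(2\pi e)^{k/2}\sqrt{\det\Sigma}$. This holds because the Gaussian law maximizes entropy.

*Step 1: the cost of BW.* Let $\chi(x,d)$ be the length of the chord through $x$ in direction $d$. As a function on the projection of $Q$ along $d$, it is concave with mean $1/p(d)$. Conditioning on the chord and applying Jensen's inequality, we get
$$\frac1\lambda\ge\operatorname{Var}_x(x,d)\ge\frac{\mathbf E_x\chi^2}{12}\ge\frac1{12\,p(d)^2}.$$
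Thus $\lambda\le12/m^2$, and $\tau_*/m\ge1/\sqrt6$. Theorem 1 now gives
$$W_{BW}(\tau)\ge\frac{\tau_*}m\Big(\frac\tau{\tau_*}+\frac{\tau_*}\tau\Big),\qquad W_{BW}(\tau_*)\le14\,\frac{\tau_*}m.\tag{7}$$
It remains to prove
$$\frac1{T_{HR}}\le\frac{C\,m\sqrt{\lambda\Lambda}}{n^{3/2}}.\tag{8}$$

*Step 2: a slow function for HR.* Let $A_d$ be the operator of averaging along chords of direction $d$. The Dirichlet form of HR is $\|f-A_df\|^2$.

Take $f$ from (a), and let $N(y)$ be the $L^4$ norm of $(\nabla f,y)$ for uniform $x$. It is a seminorm, with $N(y)\le|y|$ and $\mathbf EN(\xi)^2\le\sqrt3$. By (b), $\mathbf E_x\chi^4\le120\,p(d)^{-4}$. The Poincaré inequality on each chord, followed by the Cauchy–Schwarz inequality in $x$, gives
$$\frac1{T_{HR}}\le C\lambda\,\mathbf E\big[\chi^2(\nabla f,d)^2\big]\le C\lambda\,\mathbf E\frac{N(d)^2}{p(d)^2}.\tag{9}$$

*Step 3: two volume bounds.* Let $K=\{p\le1\}$, and let $\Sigma$ be the covariance of a uniform point of $K$. Averaging $p$ over $K$ and using (d), we obtain
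$$\int_{\partial Q}|\Sigma^{1/2}s|\,dz\le C\operatorname{Vol}Q.$$
Let $D$ consist of all $y$ with $|(y,s)|\le|\Sigma^{1/2}s|$ for every normal $s$ of $Q$. By Minkowski's first inequality, the integral is at least $n(\operatorname{Vol}Q)^{1-1/n}(\operatorname{Vol}D)^{1/n}$.

The set $\Sigma^{-1/2}D$ is an intersection of slabs of half-width one. It contains the unit ball, and (e) applies when $Q$ is a polytope. So its volume is at least $(c/\sqrt\Lambda)^n$. By (f), $\sqrt{\det\Sigma}\ge c^n\operatorname{Vol}K$. Together these bounds give
$$\operatorname{Vol}K\le(C\sqrt\Lambda/n)^n\operatorname{Vol}Q.\tag{10}$$

Next choose $d$ with $p(d)\ge1/m$. By (b), the projection along $d$ of a uniform point of $Q$ has density at most $nm/\operatorname{Vol}Q$. Its covariance is at most $I/\lambda$. So (f) gives
$$\operatorname{Vol}Q\le m\,(C/\sqrt\lambda)^{n-1}.\tag{11}$$

*Step 4: long chords are rare.* If $n=2$, the last expectation in (9) is at most $\mathbf Ep(d)^{-2}=\operatorname{Vol}K/\pi$. Then (10) and (11) imply (8).

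Let $n\ge3$. By homogeneity, we may replace $d$ by $\xi$ in that expectation. By (c), the events $N(\xi)>a$ and $p(\xi)\le t$ are nonpositively correlated. Integrating over $a$ and $t$ gives
$$\mathbf E\frac{N(\xi)^2}{p(\xi)^2}\le\sqrt3\,\mathbf Ep(\xi)^{-2}.$$

We estimate $\mathbf P(p(\xi)\le t)$ in two ways. One is (d), with $\mathbf Ep(\xi)\ge c\sqrt n/m$. The other is the bound $t^n\operatorname{Vol}K$, combined with (10) and (11). Since $\Lambda\le n$, they give
$$\mathbf P(p(\xi)\le t)\le\frac{Cmt}{\sqrt n}\min\big\{1,(t/t_0)^{n-1}\big\},\qquad t_0=c\,n\sqrt{\lambda/\Lambda}.$$
Therefore
$$\mathbf Ep(\xi)^{-2}=2\int_0^\infty t^{-3}\,\mathbf P(p(\xi)\le t)\,dt\le\frac{Cm}{\sqrt n\,t_0}.$$
Substituting this in (9) proves (8). $\Box$

## 3. Discussion

### 3.1. Choice of $\tau$

By (7), $\tau_*$ is optimal up to an absolute factor. Missing it by a large factor increases the cost at least proportionally. Theorem 3 remains valid for any $\tau$ within a fixed factor of $\tau_*$.

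The empirical rule $\tau\approx\operatorname{diam}Q$ of [1] has the right order for the cube and the ball. For the regular simplex it is too large by a factor of order $\sqrt n$ (Subsection 4.5).

### 3.2. Preliminary transformation of $Q$

In [1] it is suggested to scale an ellipsoid into a ball before sampling. By Theorem 2, this strictly increases the limiting serial correlation. By Theorem 1, the resulting loss in the limiting relaxation time is less than a factor of three. Up to absolute factors, the benefit of rounding lies entirely in reducing $\tau_*/m$, the number of reflections per step.

### 3.3. Scope of the comparison

Both transition operators are positive semidefinite. The largest asymptotic variance of a sample mean is therefore $2T-1$ times that for independent samples, where $T$ is the relaxation time. Thus, within a factor of two, $W$ is the number of calls per effectively independent sample for the worst function.

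The results concern the stationary regime without a cap on reflections. They do not bound the cost of leaving a bad starting point. We have not estimated the constant in Theorem 3, so in small dimensions it says only that BW cannot lose more than a fixed factor.

## 4. Test sets

### 4.1. Circumscribed sets

To bound the gain from above we need an upper bound on $T_{HR}$. Such bounds are the subject of [5, 6], and we claim no novelty for the next lemma. We include a proof, which uses standard tools from the theory of the divergence equation (see [19]).

**Lemma.** *If $\{|x|<1\}\subset Q\subset\{|x|\le\sqrt n\}$, then $T_{HR}\le C(n+n^2/\lambda)$.*

*Proof.* Let $\delta$ be one minus the Minkowski functional of $Q$. It is 1-Lipschitz, and $\operatorname{div}(\delta x)=(n+1)\delta-1$. The integrations by parts below are justified by using $(\delta-\varepsilon)_+$ and letting $\varepsilon\to0$.

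Let $h\in L^2$ be smooth in $Q$, with $\delta\nabla h\in L^2$. Integrating $\operatorname{div}(h^2\delta x)$ gives
$$\|h\|\le(n+1)\|\delta h\|+2\sqrt n\,\|\delta\nabla h\|.$$
The probability density proportional to $\delta^2$ is the law of $rY$. Here $Y$ is uniform in $Q$, and $r$ is independent with density proportional to $r^n(1-r)$ on $(0,1)$. This log-concave law of $r$ has Poincaré constant at most $12\operatorname{Var}r\le24/n^2$ [20].

The Poincaré inequality for the pair $(r,Y)$ now gives $\|\delta h\|^2\le(1/\lambda+24/n)\|\delta\nabla h\|^2$ whenever $\int\delta^2h=0$. Hence, in general,
$$\operatorname{Var}h\le C(n+n^2/\lambda)\,\|\delta\nabla h\|^2.\tag{12}$$

Given $f\in L^2$ of mean zero, let the field $V\in H_0^1$ solve $\Delta V=\nabla f$. Recall that $\|\operatorname{div}V\|\le\|DV\|$ in $H^1_0$. The function $(DV\,d,d)$ has mean zero on almost every chord. So, by (3),
$$\|DV\|^2=\langle f,\operatorname{div}V\rangle=n\langle f-A_df,(DV\,d,d)\rangle\le\sqrt3\,\|f-A_df\|\,\|DV\|.$$

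The function $h=f-\operatorname{div}V$ is harmonic and has mean zero. It satisfies $\partial_ih=\sum_j\partial_j\Omega_{ij}$, where $\Omega_{ij}=\partial_jV_i-\partial_iV_j$. Multiply by $\delta^2\partial_ih$, sum over $i$ and integrate by parts. The term with second derivatives of $h$ vanishes because $\Omega$ is antisymmetric. This leaves
$$\|\delta\nabla h\|\le2\|\Omega\|\le4\|DV\|.$$
Since $\|f\|\le\|h\|+\|DV\|$, inequality (12) yields $\|f\|^2\le C(n+n^2/\lambda)\|f-A_df\|^2$. $\Box$

Suppose also that the tangent hyperplanes of $Q$ touch the unit sphere. Then the area of $\partial Q$ is $n\operatorname{Vol}Q$, so $1/m=\frac n2\mathbf E|d_1|$ is of order $\sqrt n$. Hence $\lambda\le12/m^2\le Cn$. The lemma gives $W_{HR}\le Cn^2/\lambda$, while (7) gives $W_{BW}(\tau)\ge cn/\sqrt\lambda$ for all $\tau$. Thus
$$\Gamma(Q)\le Cn/\sqrt\lambda.\tag{13}$$

### 4.2. Ball

The unit ball has $\lambda\ge n-1$ [21]. By (13), its gain is at most $C\sqrt n$, as stated in Theorem 3.

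However large $\tau$ is, the correlation between $|x^i|^2$ and $|x^{i+1}|^2$ is at least $2(n-1)/(3n)$. This is $1/3$ in the plane and $3/5$ for $n=10$.

### 4.3. Products of cross-polytopes

The set $\{y\in\mathbb R^j:\sum|y_i|<\sqrt j\}$ has $2^j$ facets, all touching the unit sphere. Its first positive Neumann eigenvalue is at least $cj$ [22].

Given $M\ge2n$, put
$$k=\min\big\{n,\ \max\{1,\lfloor\log_4(M/n)\rfloor\}\big\},$$
so that $k\ge c\Lambda$. Write $n$ as a sum of integers between $k$ and $2k-1$, and let $Q$ be the product of the corresponding cross-polytopes. It has $2n$ facets if $k=1$, and at most $4^kn\le M$ facets otherwise.

This set satisfies the assumptions of (13), and $\lambda\ge ck$. Hence $\Gamma(Q)\le Cn/\sqrt\Lambda$. This completes the proof of Theorem 3.

### 4.4. Cube

The case $k=1$ shows that the gain on the cube is of order exactly $n$.

On $(0,1)^n$, unfolding the trajectories shows that the functions $\prod_i\cos(\pi k_ix_i)$ diagonalize $P$. The eigenvalues are $\mathbf E(1+\pi^2\tau^2|k|^2d_1^2)^{-1}$. Thus $\rho(Q)=0$, in contrast with the ball.

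For $n=10$ and $\tau=\sqrt{10}$, the formula $1+\tau/m$ predicts $9.18$ calls per step. The experiment in [1] used $20\,000$ calls for $2148$ points, or $9.31$ per step.

### 4.5. Simplex

The regular simplex with edge $\sqrt2$ has $\lambda$ of order $n^2$ [23], and $m$ of order $n^{-3/2}$. So $\tau_*$ is of order $n^{-1/2}$, and $W_{BW}(\tau_*)$ is of order $n$. The choice $\tau=\operatorname{diam}Q$ costs order $n^{3/2}$. By Theorem 3, the gain on every simplex, regular or not, is at least $cn$.

## 5. Applications

Theorem 2 also restricts the deterministic billiard. The time average of a function $f(x)$ along trajectories is its projection onto $\ker L$. By (1), in any convex table this average retains at most the fraction $2(n-1)/(3n)$ of the variance of $f$. Equivalently, no square-integrable first integral has a larger squared correlation with a function of position. The bound needs neither smoothness nor ergodicity, and it is attained only in sectors.
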